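\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\One}{\mathds{1}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Var}{\operatorname{Var}}
\newcommand{\Sim}{\mathbf{t}_{sim}}
\newcommand{\Div}{\mathbf{t}_{div}}

\title{Why token similarity escalates:\\ a short proof by H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At random initialization, a self-attention layer with a residual connection tends to make its tokens more alike. Yu and Zhang quantified this effect by a lower bound on the expected escalation rate of a sufficiently wide layer. Their proof shows that a ratio of two dependent quadratic functions of the weights is concentrated, using sub-gaussian tail inequalities for both. We prove their theorem with one application of H\"older's inequality and one elementary variance calculation. No tail bound is used, and the denominator enters only through its mean. The proof needs just four moments of the weights. It also gives an explicit sufficient width, independent of the number of tokens and of the scale of the attention branch. An example with three tokens shows that this width has the right order.
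\end{abstract}

\maketitle

\section{Introduction}

A Transformer~\cite{vaswani} stores $n$ tokens as the rows of a matrix $X\in\R^{n\times d}$ and passes this matrix through a stack of layers. The self-attention step of each layer forms weighted averages of the rows. Repeated averaging can erase the differences between tokens, which is an obstacle to training deep models. This paper gives a short proof of the theorem of Yu and Zhang~\cite[Theorem~2.6]{yz} on the size of this effect in one step.

\subsection{Token Similarity}

Let $\Pi_1$ be the orthogonal projection of $\R^n$ onto the constant vectors, and let $\Pi_2=I-\Pi_1$.

\begin{definition}[\cite{yz}]
The token similarity and token diversity of a matrix $X\ne0$ are
\[
\Sim(X):=\|\Pi_1X\|_F^2/\|X\|_F^2,\qquad
\Div(X):=\|\Pi_2X\|_F^2/\|X\|_F^2=1-\Sim(X).
\]
\end{definition}

Growth of $\Sim$ from layer to layer is called token similarity escalation (TSE). The theorem in question bounds from below the expected factor by which one attention step divides $\Div$.

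\subsection{Related Works}

Dong, Cordonnier and Loukas~\cite{dong} prove that attention without skip connections can drive the representation to rank one. Noci et al.~\cite{noci} study this collapse in residual models at initialization, and Nait Saada, Naderi and Tanner~\cite{saada} connect it to the spectral gap of random attention matrices.

The closest work is~\cite{yz}. A journal version has appeared~\cite{yzj}; our numbering and our comparison of proofs refer to the arXiv text only. There the escalation rate is expressed through a random ratio $\xi_1/\xi_2$. Tail bounds for $\xi_1$ and $\xi_2$ are drawn from the general Hoeffding inequality and an inequality of Hanson--Wright type~\cite{vershynin}. A further lemma transfers these bounds to the ratio, and the argument then passes from tails to expectations. We know of no other proof. In later work on causal attention, Wang, Han, Luo and Zhang~\cite{wang} meet a related expected ratio and adopt the ratio of expectations as an approximation.

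From~\cite{yz} we keep the definitions, the identity~\eqref{eq:identity}, the bounds~\eqref{eq:mu} and the two means in Lemma~\ref{lem:moments}, all of which are proved again here. Our use of H\"older's inequality is a variant of the classical interpolation between first, second and fourth moments, familiar from Littlewood's proof of Khintchine's inequality~\cite{littlewood} and Berger's fourth moment method~\cite{berger}. It is also standard that fourth moments control the length of a vector with independent coordinates; see the exercises in~\cite[Section~3.1]{vershynin}.

\subsection{Contributions}

\begin{itemize}
\item We replace the whole concentration argument of~\cite{yz} by inequality~\eqref{eq:holder} and the variance of a sum of $d$ independent scalars. H\"older's inequality is the strongest tool used.
\item The same proof gives a stronger statement. Sub-gaussian tails are relaxed to a fourth moment bound, and ``$d$ sufficiently large'' becomes an explicit condition whose order cannot be improved.
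\end{itemize}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. With $\One=(1,\dots,1)^T\in\R^n$ and $e=\One/\sqrt n$, we have $\Pi_1=ee^T$, so $\|\Pi_1A\|_F=\|e^TA\|$ for every matrix $A$ with $n$ rows. Expectations are over the weight matrix $W$ alone.

\section{Analysis of TSE in Transformer}

\subsection{The Self-Attention Step}

Fix an input $X\in\R^{n\times d}$ with $0<\Sim(X)<1$, an attention matrix $P\in\R^{n\times n}$, which may depend on $X$, and a scale $\alpha>0$. Throughout,
\[
Y=X+\alpha PXW.
\]

\begin{assumption}\label{ass}
The matrices $W$ and $P$ satisfy the following conditions.
\begin{enumerate}
\item The entries of $W\in\R^{d\times d}$ are independent and, for some $\kappa\ge3$,
\[
\E[W_{ij}]=0,\qquad \E[W_{ij}^2]=1/d,\qquad \E[W_{ij}^4]\le\kappa/d^2.
\]
\item $P\One=\One$.
\end{enumerate}
\end{assumption}

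This includes the setting of~\cite[Assumption~2.1 and Theorem~2.6]{yz}. There $P$ is row-stochastic, and the weights are independent and centered, with variance $1/d$ and sub-gaussian norm $1/\sqrt d$, the norm being normalized up to an absolute constant~\cite[Remark~A.4]{yz}. Thus $\E[\exp(dW_{ij}^2/C^2)]\le2$ for an absolute constant $C$. Since $\exp(t)\ge1+t^2/2$ for $t\ge0$, we may take $\kappa=\max\{3,2C^4\}$. For Gaussian, uniform or random sign weights, $\kappa=3$ suffices.

\subsection{How Self-Attention Drives TSE}

\subsubsection{An intuitive interpretation}
We seek only a lower bound on an expected ratio. Since $t\mapsto1/t$ is convex, a fluctuating denominator should do no harm as long as the numerator is nearly constant. In our problem the numerator is the easier of the two terms. It involves only the average token, a single vector whose $d$ coordinates are independent.

\subsubsection{A theoretical analysis}

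\begin{definition}[\cite{yz}]
The escalation rate and the growth factors of the two components are
\[
r(X,Y):=\frac{\Div(X)}{\Div(Y)},\qquad
\xi_i:=\frac{\|\Pi_iY\|_F^2}{\|\Pi_iX\|_F^2},\quad i=1,2.
\]
\end{definition}

The definition in~\cite{yz} excludes the case $\xi_2=0$. We allow it by giving both $r(X,Y)$ and $\xi_1/\xi_2$ the value $+\infty$ if $\xi_2=0<\xi_1$, and the value $1$ if $Y=0$.

Dividing the equality $\|Y\|_F^2/\|X\|_F^2=\xi_1\Sim(X)+\xi_2\Div(X)$ by $\xi_2$ gives
\begin{equation}\label{eq:identity}
r(X,Y)=1+(\xi_1/\xi_2-1)\,\Sim(X),
\end{equation}
which also holds in the two cases just mentioned. The estimates will involve the deterministic quantities
\[
\mu_i:=\frac{\|\Pi_iPX\|_F}{\|\Pi_iX\|_F},\qquad
\omega:=\frac{\|e^TP\Pi_2X\|}{\|e^TX\|},\qquad
\delta:=\|\Pi_2P\|_2.
\]
Because $P\One=\One$, we have $PX=\Pi_1X+P\Pi_2X$. Multiplying on the left by $e^T$ and by $\Pi_2$ and taking norms, we obtain, respectively,
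\begin{equation}\label{eq:mu}
\mu_1\ge|1-\omega|,\qquad \mu_2\le\delta.
\end{equation}

The randomness of $W$ is used only through the following lemma.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass}, with $\epsilon:=3\kappa/d$,
\[
\E[\xi_i]=1+\alpha^2\mu_i^2\quad(i=1,2),\qquad
\Var(\xi_1)\le\epsilon\,\alpha^2\mu_1^2\,\E[\xi_1].
\]
\end{lemma}

The proof is a direct expansion, given in Appendix~\ref{app:lemma}. We now come to the step that takes the place of concentration.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass}, for every $d$,
\begin{equation}\label{eq:finite}
\E[r(X,Y)]\ge1+\frac{\alpha^2}{1+\alpha^2\mu_2^2}\left((1-\epsilon)\mu_1^2-\mu_2^2\right)\Sim(X).
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:identity}, we may assume $\E[\xi_1/\xi_2]<\infty$. Then $\xi_1=(\xi_1/\xi_2)^{1/3}\,\xi_2^{1/3}\,(\xi_1^2)^{1/3}$ almost surely, and H\"older's inequality with exponents $3,3,3$ gives
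\begin{equation}\label{eq:holder}
\E[\xi_1]^3\le\E[\xi_1/\xi_2]\;\E[\xi_2]\;\E[\xi_1^2].
\end{equation}
Writing $m=\E[\xi_1]$ and $V=\Var(\xi_1)$, and using Lemma~\ref{lem:moments}, we get
\[
\E[\xi_1/\xi_2]\,(1+\alpha^2\mu_2^2)\ge\frac{m^3}{m^2+V}\ge m-\frac Vm\ge1+(1-\epsilon)\alpha^2\mu_1^2.
\]
Now take expectations in~\eqref{eq:identity}.
\end{proof}

The theorem of Yu and Zhang assumes that the slack in~\eqref{eq:mu},
\begin{equation}\label{eq:slack}
g:=\max\left\{\mu_1^2-(1-\omega)^2,\ \delta^2-\mu_2^2\right\},
\end{equation}
stays bounded away from zero, and it applies when $d$ is sufficiently large. We state it with that width made explicit.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that $\omega+\delta<1$ and $g\ge g_0>0$. If $d\ge3\kappa(1+1/g_0)$, then
\begin{equation}\label{eq:rate}
\E[r(X,Y)]\ge1+\frac{\alpha^2}{1+\alpha^2\delta^2}\left((1-\omega)^2-\delta^2\right)\Sim(X)>1.
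\end{equation}
\end{theorem}

To deduce this from~\eqref{eq:finite}, one only has to check that the slack $g$ covers the loss $\epsilon\mu_1^2$; see Appendix~\ref{app:theorem}. Nothing in the rest of this section is needed for the proof.

Inserting~\eqref{eq:mu} directly into~\eqref{eq:finite} gives a version with no hypothesis on the slack.

\begin{corollary}
Under Assumption~\ref{ass}, if $(1-\epsilon)(1-\omega)^2>\delta^2$, then
\[
\E[r(X,Y)]\ge1+\frac{\alpha^2}{1+\alpha^2\delta^2}\left((1-\epsilon)(1-\omega)^2-\delta^2\right)\Sim(X)>1.
\]
\end{corollary}

\subsection{Discussion}

For Gaussian weights $\epsilon=9/d$. At the width $d=512$ used in the experiments of~\cite[Section~2]{yz}, this is less than $0.02$, whatever $n$, $\alpha$, $X$ and $P$ may be.

One may ask whether the conditions on $g$ and $d$ in Theorem~\ref{thm:main} come from the method of proof. The next result, proved in Appendix~\ref{app:sharp}, shows that~\eqref{eq:rate} can fail at every width $d\ge2$ when $g=0$, and that a width of order $1/g$ is needed in general.

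\begin{proposition}\label{prop:sharp}
Let $n=3$, $\alpha=1$ and $d\ge2$, and let the entries of $W$ be independent and uniform on $\{\pm1/\sqrt d\}$. For each $\gamma\in[0,1/(5d)]$ there are an input $X$ and a positive symmetric stochastic matrix $P$, with $\omega+\delta<1$ and $g=\gamma$, for which the first inequality in~\eqref{eq:rate} is false.
\end{proposition}

\section{Conclusion}

The lower bound of Yu and Zhang on the expected escalation rate follows from three numbers: the means of the two growth factors and the variance of the first. H\"older's inequality combines them without any information on how the two factors depend on each other. This proves the original bound under weaker assumptions on the weights and at an explicit width.

\appendix

\section{Proofs of Results in Section 2}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:lemma}

\begin{proof}
Since $\E[W]=0$ and $\E[WW^T]=I$, expanding the square gives
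\[
\E\left[\|\Pi_iY\|_F^2\right]=\|\Pi_iX\|_F^2+\alpha^2\|\Pi_iPX\|_F^2,
\]
which is the formula for the means.

For the variance, define $u,v\in\R^d$ by $u^T=e^TX/\|e^TX\|$ and $v^T=\alpha e^TPX/\|e^TX\|$. Then $\|u\|=1$ and $s:=\|v\|^2=\alpha^2\mu_1^2$. With $z=W^Tv$,
\[
\xi_1=\|u+z\|^2=1+\sum_{j=1}^d\left(2u_jz_j+z_j^2\right).
\]
The variables $z_j=\sum_iv_iW_{ij}$ are independent, as they use different columns of $W$. They satisfy
\[
\E[z_j^2]=\frac sd,\qquad
\E[z_j^4]=\sum_iv_i^4\,\E[W_{ij}^4]+\frac3{d^2}\sum_{i\ne k}v_i^2v_k^2\le\frac{\kappa s^2}{d^2}.
\]
Adding variances, and using $(a+b)^2\le2a^2+2b^2$ and $\kappa\ge3$, we find
\[
\Var(\xi_1)\le\sum_{j=1}^d\E\left[8u_j^2z_j^2+2z_j^4\right]
\le\frac{8s+2\kappa s^2}{d}\le\epsilon\,s(1+s).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
The condition on $d$ gives $\epsilon\le g/(1+g)$, while $\mu_1^2\le(1-\omega)^2+g\le1+g$. Hence $\epsilon\mu_1^2\le g$. The two terms in~\eqref{eq:slack} are nonnegative by~\eqref{eq:mu}, so their sum is at least $g$. Therefore
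\[
(1-\epsilon)\mu_1^2-\mu_2^2\ \ge\ \mu_1^2-\mu_2^2-g\ \ge\ (1-\omega)^2-\delta^2\ >\ 0,
\]
the last step by $\omega+\delta<1$. Substituting this into~\eqref{eq:finite}, and using $\mu_2\le\delta$ in the denominator, proves~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Complete $e$ to an orthonormal basis with $f=(1,-1,0)^T/\sqrt2$ and $q=(1,1,-2)^T/\sqrt6$. Let $x$ be the first coordinate vector of $\R^d$, let $\lambda=\sqrt{1/4+\gamma}\in[1/2,1)$, and set
\[
X=(e+f)x^T,\qquad
P=ee^T+\tfrac12ff^T+\lambda qq^T=\tfrac12(I+ee^T)+(\lambda-\tfrac12)qq^T.
\]
The matrix $P$ is symmetric, fixes $\One$, and has all entries at least $\frac16-\frac13(\lambda-\frac12)>0$. We have $\omega=0$, $\mu_1=1$, $\mu_2=1/2$ and $\delta=\lambda$, so $\omega+\delta<1$ and $g=\gamma$.

The vector $z=W^Tx$ has length one, and $Y=e(x+z)^T+f(x+z/2)^T$. Thus $\xi_1=2+2z_1$ and $\xi_2=5/4+z_1$. Averaging over $z_1=\pm1/\sqrt d$ gives
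\[
\E[\xi_1/\xi_2]=\frac{40d-32}{25d-16}=\frac85-\frac{32}{125d-80}.
\]
By~\eqref{eq:identity}, the first inequality in~\eqref{eq:rate} would require
\[
\E[\xi_1/\xi_2]\ge\frac2{1+\delta^2}=\frac8{5+4\gamma}\ge\frac85-\frac{32\gamma}{25}\ge\frac85-\frac{32}{125d},
\]
which contradicts the value just computed.
\end{proof}

\end{document}
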